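# Optimization over the Efficient Set: A Short Proof for the Bicriterion Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider maximizing a linear function over the efficient set of a bicriterion linear program whose feasible region is nonempty and compact. Benson and Sayin showed that, if this function is a linear combination of the two criteria, then some optimal solution is an extreme point that maximizes one of the criteria, or the function itself, over the whole feasible region. This note gives a short, elementary proof of their theorem. The proof uses a tie-breaking rule and a comparison with one line segment, and it needs no separate treatment of degeneracy. It also shows how to solve this case with at most four linear programs.

**Key Words.** Multiple criteria decision making, efficient set, bicriterion linear programming, lexicographic optimization.

## 1. Introduction

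The efficient set of a multiple objective linear program is usually nonconvex. Maximizing a linear function over it, which we call problem (P), is therefore a global optimization problem (Refs. 1–2). Benson and Sayin (Ref. 3) identified four cases in which linear programming suffices. Their principal result, Theorem 3.3, concerns the case of two criteria and an objective that is a linear combination of them. It locates an optimal solution of (P) among the optimal extreme points of three linear programs.

The proof in Ref. 3 works in the outcome polygon. It chooses an optimal vertex by means of an existence theorem from Ref. 2 and distinguishes four positions of that vertex. In the main case, it uses a simplex tableau and weight characterizations of efficiency to show that both adjacent edges are efficient, and then applies a second theorem from Ref. 2. The details for a degenerate tableau are omitted. A further lemma carries the vertex back to the decision space.

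Related problems have since been treated by outcome-space algorithms. See, for instance, Benson and Lee (Ref. 4) for bicriteria linear programs, Kim and Thang (Ref. 5) for bicriteria convex programs, and Liu and Ehrgott (Ref. 6) for convex programs with several criteria. We know of no other published proof of the theorem itself, although we have not checked the full texts of Refs. 4–6 for one.

This note proves the full theorem directly in the decision space, using none of the tools listed above. The only result quoted is that a linear function attains its maximum over a nonempty compact convex set at an extreme point. The idea is that, if one criterion has a negative weight, then an efficient point has the *smallest* objective value among the feasible points that agree with it in the other criterion. One of those points lies on the segment joining two efficient maximizers of the individual criteria.

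The ingredients are familiar, and the contribution is their combination into a proof of the theorem. Lemma 3.1 below is a form of the standard fact that lexicographic optima are efficient and can be chosen extreme; see Ehrgott (Ref. 7) and Bachtler (Ref. 8, Lemma 2.2). Inequality (1) underlies the usual computation of the nadir point for two criteria (Ref. 7). The segment joining the two lexicographic optima is the starting point of the method of Aneja and Nair (Ref. 9). Objectives that are monotone with respect to domination, as in our first case, are treated separately by Ecker and Song (Ref. 10).

Section 2 fixes the notation and Section 3 contains the proof. Section 4 gives the resulting solution procedure, and Section 5 concludes.

## 2. Definitions and Preliminaries

Let $X\subseteq R^n$ be a nonempty, compact polyhedron, and let $X_{\rm ex}$ be its set of extreme points. Let $C$ be the $2\times n$ matrix with rows $c_1^T$ and $c_2^T$. Both criteria $\langle c_i,x\rangle$ are to be maximized over $X$. Inequalities between vectors are componentwise.

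**Definition 2.1.** A point $\bar x\in X$ is *efficient* if every $x\in X$ with $Cx\ge C\bar x$ satisfies $Cx=C\bar x$. The set of efficient points is denoted by $X_E$.

Given $d\in R^n$, we consider the problems

$$
\begin{aligned}
&(\mathrm P) &&\max\ \langle d,x\rangle, &&\text{s.t. } x\in X_E,\\
&(\mathrm{LP}_{UB}) &&\max\ \langle d,x\rangle, &&\text{s.t. } x\in X,\\
&(\mathrm{LP}_i) &&\max\ \langle c_i,x\rangle, &&\text{s.t. } x\in X,\qquad i=1,2.
\end{aligned}
$$

We use the following standard fact (Ref. 11, Corollary 32.3.2): a linear function attains its maximum over a nonempty compact convex subset of $R^n$ at an extreme point of that subset.

## 3. Theoretical Results

We begin with the tie-breaking rule.

**Lemma 3.1.** For each $u\in R^2$ with $u\ge0$, some point of $X_E\cap X_{\rm ex}$ maximizes $\langle u,Cx\rangle$ over $X$.

**Proof.** The set $F$ of maximizers of $\langle u,Cx\rangle$ over $X$ is nonempty, compact, and convex. Let $\bar x$ be an extreme point of $F$ that maximizes $\langle c_1+c_2,x\rangle$ over $F$.

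If $\bar x$ is the midpoint of two points of $X$, then both lie in $F$, so they coincide. Hence $\bar x\in X_{\rm ex}$.

If $x\in X$ and $Cx\ge C\bar x$, then $x\in F$ because $u\ge0$. Thus $\langle c_1+c_2,x\rangle\le\langle c_1+c_2,\bar x\rangle$, which forces $Cx=C\bar x$. Hence $\bar x\in X_E$. $\square$

The next result is Theorem 3.3 of Ref. 3.

**Theorem 3.1.** Let $X$ be a nonempty, compact polyhedron, and suppose that $d=w_1c_1+w_2c_2$ for some $w\in R^2$. Then problem (P) has an optimal solution that lies in $X_{\rm ex}$ and is optimal for at least one of $(\mathrm{LP}_{UB})$, $(\mathrm{LP}_1)$, and $(\mathrm{LP}_2)$.

**Proof.** There are two cases.

*Case 1: $w\ge0$.* Lemma 3.1 with $u=w$ gives a point of $X_E\cap X_{\rm ex}$ that is optimal for $(\mathrm{LP}_{UB})$. Since $X_E\subseteq X$, it is also optimal for (P).

*Case 2: $w$ has a negative component.* By symmetry, assume that $w_2<0$. Lemma 3.1 with $u=(1,0)$ and $u=(0,1)$ gives points $x^1,x^2\in X_E\cap X_{\rm ex}$ such that $x^i$ is optimal for $(\mathrm{LP}_i)$. Let $x\in X_E$ be arbitrary. Then

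$$
\langle c_1,x^2\rangle\le\langle c_1,x\rangle\le\langle c_1,x^1\rangle. \tag{1}
$$

The right inequality holds by the choice of $x^1$. If the left one failed, $x^2$ would be better than $x$ in the first criterion and at least as good in the second, contradicting $x\in X_E$.

By (1), some point $z$ of the segment $[x^1,x^2]\subseteq X$ satisfies $\langle c_1,z\rangle=\langle c_1,x\rangle$. Since $x$ is efficient, $\langle c_2,z\rangle\le\langle c_2,x\rangle$. Since $w_2<0$, it follows that

$$
\langle d,x\rangle\le\langle d,z\rangle\le\max\{\langle d,x^1\rangle,\langle d,x^2\rangle\}.
$$

Therefore $x^1$ or $x^2$ is optimal for (P). $\square$

**Remark 3.1.** The proofs use only that $X$ is nonempty, compact, and convex, so Theorem 3.1 holds for every such set. The existence of an optimal solution of (P) is obtained in the proof and is not assumed.

**Remark 3.2.** None of the three linear programs can be dropped from the theorem, as the following example shows.

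**Example 3.1.** Let $C$ be the $2\times 2$ identity matrix, and let $X$ be the convex hull of $(0,0)$, $(3,0)$, $(2,2)$, and $(0,3)$. Then $X_E$ consists of the two edges that meet at $(2,2)$. For $d=(1,1)$, $d=(-1,-2)$, and $d=(-2,-1)$, the unique optimal solutions of (P) are $(2,2)$, $(3,0)$, and $(0,3)$, respectively. The first is optimal only for $(\mathrm{LP}_{UB})$, the second only for $(\mathrm{LP}_1)$, and the third only for $(\mathrm{LP}_2)$.

## 4. Detecting and Solving the Bicriterion Case

The procedure of Ref. 3 lists all optimal extreme points of the three linear programs and tests each for efficiency. The proof above makes both steps unnecessary, because it works with any points constructed as in Lemma 3.1.

For $u\ge0$, let $x(u)$ be a point obtained from two linear programs. First, compute the maximum $m$ of $\langle u,Cx\rangle$ over $X$. Then take any optimal extreme point of

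$$
\max\ \langle c_1+c_2,x\rangle,\qquad \text{s.t. } x\in X,\quad \langle u,Cx\rangle=m.
$$

**Detection Procedure.** Solve the linear system $C^Tw=d$. Theorem 3.1 applies if a solution $w$ exists, and any solution may be used below.

**Solution Procedure.**

(i) If $w\ge0$, return $x(w)$.

(ii) Otherwise, compute $x^1=x((1,0))$ and $x^2=x((0,1))$, and return one with the larger value of $\langle d,x\rangle$.

Steps (i) and (ii) are Cases 1 and 2 of the proof of Theorem 3.1. The returned point is therefore an extreme point of $X$ that is optimal for (P), and at most four linear programs are solved.

## 5. Conclusions

For two criteria, a nonempty compact feasible polyhedron, and an objective in the span of the criteria, the theorem of Benson and Sayin follows from two observations. When both weights are nonnegative, breaking ties in the relaxation produces an efficient optimum. When a weight is negative, every efficient point is matched or exceeded in objective value on the segment between the two lexicographic optima, and hence at one of its endpoints. The same argument solves problem (P) in this case without enumerating alternative optima.
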